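# How Good Is Random Start? The Power of Four Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex models are commonly trained by running gradient descent from many random points. Chen, Dong and Tong proposed to replace these points by samples from a Gibbs distribution built from outsourced data. The cost of either method is governed by the attraction region of the $\epsilon$-global minima, which their analysis replaces by small balls. We determine the worst-case size of the region itself. For losses with $s$ bounded derivatives in dimension $d\ge2$, random start needs about $\epsilon^{-d/\min(s,4)}$ runs. It is therefore optimal among all adaptive restart strategies exactly when $s\le4$. In dimension one the threshold is six. We also find the worst-case cost of Gibbs initialization at every temperature, and show that it can be the square of the cost of random start. Our upper and lower bounds agree up to a factor $C^d$, apart from a logarithmic gap when $s\ge5$ in finitely many dimensions.

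**Keywords:** non-convex optimization, initialization, attraction region

## 1 Introduction

Every new initialization method is compared with random start. For the comparison to be meaningful, one has to know what random start achieves.

Chen, Dong and Tong [2] make such a comparison for data outsourcing. A computing facility receives $n$ data points, forms the empirical loss $\hat F_n$, and returns samples from $\pi_\beta\propto\exp(-\beta\hat F_n)$ on the unit ball. The data owner runs a local optimizer on the true loss $F$ from each sample. Random start is the case $\beta=0$. A run reaches accuracy $\epsilon$ exactly when it starts in the attraction region $\mathbb B_\epsilon^*$ of the $\epsilon$-global minima.

This region is hard to describe, so [2] replaces it by balls of radius about $\sqrt\epsilon$. For random start, this substitution gives a bound of order $\epsilon^{-d/2}$ on the number of runs. However, a point within that distance of a global minimizer is nearly optimal already, so the bound gives the optimizer no credit. We ask two questions: 1) How small can $\mathbb B_\epsilon^*$ really be? 2) Once the whole region is counted, when can one do better than random start?

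**Our contribution.** First, we show that gradient descent started at distance $\rho$ from a global minimizer reaches excess loss at most $M_4\rho^4/24$, where $M_4$ bounds the fourth derivative. No convexity or nondegeneracy is assumed. Thus $\mathbb B_\epsilon^*$ contains a ball of radius of order $\epsilon^{1/4}$, and the bound on the number of runs falls to its square root.

Second, further smoothness does not improve the exponent when $d\ge2$. We construct quartic polynomials whose entire attraction region has volume about $\epsilon^{d/4}$. When $d=1$, the exponent keeps improving up to six derivatives and then stops. These results identify all smoothness classes on which random start is minimax optimal.

Third, we determine the worst-case cost of Gibbs initialization for every $\beta$. This covers the moderate values of $\beta$ that [2] leaves for future work. With four derivatives, the cost rises from $\epsilon^{-d/4}$ to $\epsilon^{-d/2}$ before it starts to fall.

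**Related literature.** The information complexity of global optimization with $s$ derivatives is of order $\epsilon^{-d/s}$ [6, 8]. The methods known to attain or approach this rate build a model of the function, using Taylor polynomials or kernel sums of squares [10]. Classical multistart theory [9] takes the volumes of the attraction regions as given. Recently, Kontoyiannis and Meyn [5] analyzed restarted Langevin exploration followed by gradient flow. They assume a target set on which the flow converges exponentially, and they discuss the $\epsilon^{-d/2}$ cost of fixed-temperature Gibbs samples.

The closest earlier result that we know is due to Dym [3]. For losses with Lipschitz Hessian, he shows that Newton's method, applied to a suitably regularized loss, has error $O(\rho^3)$ from distance $\rho$ of a global minimizer. We obtain order four for unmodified gradient descent, and prove that this order is the limit.

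The telescoping step in the proof of Theorem 1 is the textbook one for convex functions. Requiring convexity only towards the minimizer is the idea of star-convexity [7]. The special role of four derivatives for nonnegative functions goes back to Fefferman and Phong [4]. Limits on the benefit of smoothness for finding stationary points, which is a different problem, are proved in [1].

**Notations.** We write $a\wedge b=\min\{a,b\}$ and $M_j(F)=\sup_{\theta\in\mathbb R^d}\|\nabla^jF(\theta)\|_{\rm op}$. Unless stated otherwise, $c,C,\epsilon_0$ are positive constants that depend only on the smoothness order $s$ and may change from line to line.

## 2 Methodology

Let $\Theta$ be the closed unit ball of $\mathbb R^d$. Let $\theta_0^*$ be a global minimizer of $F:\mathbb R^d\to\mathbb R$, and put $F^*=F(\theta_0^*)$. The local optimizer is gradient descent, which iterates
$$T\theta=\theta-\gamma\nabla F(\theta),\qquad 0<\gamma\le 1/M_2(F).$$
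The loss does not increase along a run, so the attraction region of [2] can be written as
$$\mathbb B_\epsilon^*=\mathbb B_\epsilon^*(F)=\Big\{\theta\in\Theta:\ \lim_{k\to\infty}F(T^k\theta)\le F^*+\epsilon\Big\}.$$

*The procedure.* We study the sampling approach of [2] with exact, independent samples.

> **Algorithm 1: Restarts at inverse temperature $\beta$**
>
> **Input:** inverse temperature $\beta\ge0$, number of runs $L$.
>
> **Sampling:** Draw $\theta_1,\dots,\theta_L$ independently from $\pi_\beta(d\theta)\propto e^{-\beta F(\theta)}1_\Theta(\theta)\,d\theta$.
>
> **Output:** Run gradient descent from each point and return the best result.

The expected number of failed runs before the first success is
$$N(F,\epsilon,\beta)=\frac{\pi_\beta(\Theta\setminus\mathbb B_\epsilon^*)}{\pi_\beta(\mathbb B_\epsilon^*)}.$$
Hence $L\ge(1+N)\log(1/p)$ runs fail with probability at most $p$.

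*The outsourced data.* Algorithm 1 gives the facility the exact loss. If it uses $\hat F_n$ with $\sup_\Theta|\hat F_n-F|\le\delta$, then $N$ changes by a factor of at most $e^{2\beta\delta}$. Our bounds on $N$ therefore persist, with other constants, whenever $\beta\delta\le d$.

## 3 Theoretical guarantee in finding an $\epsilon$-global minimum

*Conditions on the energy landscapes.* Fix an integer $s\ge2$ and a step size $\gamma\in(0,1]$.

**Assumption 1.** $F\in C^s(\mathbb R^d)$ satisfies $M_j(F)\le1$ for $2\le j\le s$, and has a global minimizer with $\|\theta_0^*\|\le1/2$.

Let $N_{s,d}(\epsilon,\beta)$ be the supremum of $N(F,\epsilon,\beta)$ over these losses. Our results are stated in terms of
$$s_*=\begin{cases}s\wedge6,&d=1,\\ s\wedge4,&d\ge2,\end{cases}
\qquad
\Lambda=\begin{cases}\log^{3/4}(1/\epsilon),&s\ge5\text{ and }2\le d<d_0,\\ 1,&\text{otherwise},\end{cases}$$
where $d_0$ is an absolute constant. All proofs are in Appendix A.

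### 3.1 Size of the attraction region

The first result is the usual convergence bound for convex losses, with one extra term.

**Theorem 1.** *Let $s\in\{2,3,4\}$. Suppose that $F\in C^s(\mathbb R^d)$ has a global minimizer $\theta_0^*$, and that $\gamma\le1/M_2(F)$. For every $\theta$ and every $k\ge1$,*
$$F(T^k\theta)-F^*\le\frac{\|\theta-\theta_0^*\|^2}{2\gamma k}+\frac{M_s(F)}{s!}\,\|\theta-\theta_0^*\|^s.$$

Under Assumption 1 with $s\le4$, the region $\mathbb B_\epsilon^*$ thus contains every point of $\Theta$ within distance $\epsilon^{1/s}$ of $\theta_0^*$. A run from such a point reaches accuracy $\epsilon$ within $\lceil\epsilon^{2/s-1}/\gamma\rceil$ steps.

The theorem also applies to exact minimization. Suppose, as in [2], that the optimizer finds $\theta_0^*$ from every point with $F<F^*+\alpha$. Then it does so from the whole open ball of radius
$$\big(24\alpha/M_4(F)\big)^{1/4},\tag{1}$$
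whatever the curvature at $\theta_0^*$.

On the line, a small attraction region needs a barrier on each side of the minimizer. This costs two more derivatives.

**Proposition 2.** *Let $d=1$ and $s\in\{5,6\}$. Under Assumption 1, for $\epsilon\le\epsilon_0$, the region $\mathbb B_\epsilon^*$ contains an interval of length $c\epsilon^{1/s}$ with endpoint $\theta_0^*$.*

The next theorem shows that these exponents are exact. Part (iii) is needed in Section 3.3.

**Theorem 3.** *There is an absolute constant $r_0\in(0,1/4]$ with the following property. For each $s\ge2$ and $\lambda\in(0,1/2]$, there are $C,\epsilon_0$ depending only on $(s,\lambda)$ such that, for all $d$, $\gamma$ and $\epsilon\le\epsilon_0$, some smooth $F\ge0$ vanishes at a point of $\frac12\Theta$ and satisfies:*

*(i) $M_j(F)\le\lambda$ for $0\le j\le s$;*

*(ii) $\pi_0(\mathbb B_\epsilon^*)\le(C\Lambda\epsilon^{1/s_*})^d$;*

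*(iii) $\Theta\setminus\mathbb B_\epsilon^*$ contains a closed ball of radius $r_0$.*

*If $s>s_*$, then $F$ agrees on $\Theta$ with a polynomial of degree $s_*$, and $T(\Theta)\subseteq\Theta$.*

The difficulty lies in the case $d\ge2$, $s\ge5$. A nearby saddle limits the radius of a ball inside $\mathbb B_\epsilon^*$, but says little about the volume of $\mathbb B_\epsilon^*$. We must also control the runs that arrive from far away.

### 3.2 Performance of random start

As a benchmark, we allow any adaptive, randomized strategy that learns about $F$ through its own runs. A *probe* at $\theta$ reveals $F$ and its derivatives of order less than $s$ along the entire run from $\theta$. Let $N^{\rm opt}_{s,d}(\epsilon)$ be the least number of probes with which some strategy outputs a point of $\mathbb B_\epsilon^*$ with probability at least $1/2$, for every $F$ satisfying Assumption 1. The following is the classical complexity bound [6, 8], adapted to probes.

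**Lemma 4.** *For $\epsilon\le\epsilon_0$, we have $(c\epsilon^{-1/s})^d\le N^{\rm opt}_{s,d}(\epsilon)\le(C\epsilon^{-1/s})^d$.*

**Theorem 5.** *For all $s\ge2$, $d\ge1$, $\gamma\in(0,1]$ and $\epsilon\le\epsilon_0$,*
$$\Big(\frac{c}{\Lambda\,\epsilon^{1/s_*}}\Big)^d\le N_{s,d}(\epsilon,0)\le\Big(\frac{C}{\epsilon^{1/s_*}}\Big)^d.$$
*Consequently, $N_{s,d}(\epsilon,0)\le C^dN^{\rm opt}_{s,d}(\epsilon)$ if $s\le4$, or if $d=1$ and $s\le6$. In all other cases, the ratio of these two quantities grows polynomially in $1/\epsilon$.*

The factor $C^d$ amounts to a dimension-free constant factor in the accuracy. With at most four derivatives, no adaptive choice of initial points can gain more than this in the worst case.

### 3.3 Performance of the sampling approach

Lemma 4 does not constrain the computing facility, whose work is not charged to the data owner. The next theorem shows what its samples are worth.

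**Theorem 6.** *Let $r_\beta=\epsilon^{1/s_*}\wedge\sqrt{d/\beta}$, where the second term is infinite at $\beta=0$. For all $s\ge2$, $d\ge1$, $\gamma\in(0,1]$, $\beta\ge0$ and $\epsilon\le\epsilon_0$,*
$$e^{-\beta\epsilon}\Big(\frac{c}{\Lambda r_\beta}\Big)^d\le N_{s,d}(\epsilon,\beta)\le e^{-\beta\epsilon}\Big(\frac{C}{r_\beta}\Big)^d.$$

For $s=4$ there are three regimes.

| Inverse temperature | Order of $N_{4,d}(\epsilon,\beta)^{1/d}$ |
|---|---|
| $0\le\beta\le d/\sqrt\epsilon$ | $\epsilon^{-1/4}$ |
| $d/\sqrt\epsilon\le\beta\le d/\epsilon$ | $\sqrt{\beta/d}$ |
| $\beta=b\,(d/\epsilon)\log(1/\epsilon)$, with $b>0$ fixed | $\epsilon^{\,b-1/2}\sqrt{b\log(1/\epsilon)}$ |

At $\beta=d/\epsilon$, there is a loss on which Gibbs initialization needs $(c\epsilon^{-1/2})^d$ runs, while random start needs at most $(C\epsilon^{-1/4})^d$. The worst-case cost drops below that of random start only for $b>1/4$, and tends to zero for $b>1/2$.

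The cause is that a point at distance $\epsilon^{1/4}$ from $\theta_0^*$ is a good start but may have excess loss of order $\sqrt\epsilon$. Cooling discards such points long before it discards a wrong valley at height just above $\epsilon$.

## 4 Examples

The examples in this section are analytic and use no simulation.

### 4.1 Styblinski–Tang function

The first test function of [2] is $F(\theta)=\frac1{2d}\sum_ip(\theta_i)$ on $[-5,5]^d$, with $p(t)=t^4-16t^2+5t$. Runs with a small step size stay in the cube, and the proof of Theorem 1 uses the Hessian bound only along the run.

The critical points of $p$ are approximately $-2.904$, $0.157$ and $2.747$. We have $M_4=24/(2d)$ and $\alpha\approx28.27/(2d)$, so (1) certifies the radius $2.30$ in every dimension. The radius in [2] obtained from the curvature and the third derivative is at most $0.29$. The nearest failing start is at distance $3.06$.

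### 4.2 A thin horn

Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and $w=\kappa\|y\|^2$. For a large constant $K$ and a small constant $\kappa$, let
$$P(z)=(x^2-1)^2+\tfrac14(x-1)^2+(1+6x-x^2)w+Kw^2.\tag{2}$$
Runs can reach the minimizer $(1,0)$ only through a horn that narrows along the positive $x$-axis. For large $d$ the horn has finite volume. Shrinking lengths by $\epsilon^{1/4}$ and values by $\epsilon$ keeps all derivatives bounded on $\Theta$, and gives Theorem 3 for $d\ge d_0$.

### 4.3 A harmonic valley

For the remaining dimensions $d\ge2$, put $w=\|y\|^2/(d-1)$ and
$$P=u^2+\sigma g,\qquad u=x^2-w-1,\qquad g=w(x-4)^2+(x-1)^2,\tag{3}$$
with $\sigma$ small. Runs fall quickly onto the hyperboloid $\{u=0\}$, and only a bounded cap of it drains to $(1,0)$. Because $u$ is harmonic, its gradient flow preserves volume. As a result, the tube that feeds the cap has only logarithmically growing volume.

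## 5 Conclusion, Limitations, Future Works

Random start makes optimal use of four derivatives, or six on the line, and gains no power of $\epsilon$ from more. Gibbs initialization can lose this entire benefit unless its temperature is very low.

Three limitations remain. 1) For $s\ge5$ and $2\le d<d_0$, we determine the exponent but do not know whether the logarithm is necessary. We have not computed $d_0$. 2) Optimality refers to the number of runs of fixed-step gradient descent. Other local optimizers may have other thresholds. 3) The hard landscapes depend on $\epsilon$ and do not satisfy a strong Morse condition with fixed constants. Gibbs initialization can do much better on a particular loss, as the experiments in [2] show.

## Appendix A. Technical verifications

We normalize $F^*=0$ and use the standard descent inequality
$$F(T\theta)\le F(\theta)-\tfrac\gamma2\|\nabla F(\theta)\|^2.\tag{4}$$
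A run is *successful* if it starts in $\mathbb B_\epsilon^*$.

### A.1 Lower bounds on the attraction region

**Proof of Theorem 1.** Translate so that $\theta_0^*=0$. For $s=2$, combine (4) with $F(\theta)\le M_2\|\theta\|^2/2$.

For $s\in\{3,4\}$, fix $\theta$ and let $\phi(t)=F(t\theta)$. Then $\phi\ge0$ and $\phi(0)=\phi'(0)=0$. The cubic matching $\phi$ and $\phi'$ at $0$ and $1$ is
$$\phi(1)(3t^2-2t^3)+\phi'(1)(t^3-t^2).$$
Its leading coefficient is a third divided difference, so $\phi'(1)=2\phi(1)+\phi'''(\xi)/6$ for some $\xi\in[0,1]$. If $s=4$, the interpolation error formula at $t=2$ gives, for some $\xi\in[0,2]$,
$$\phi'(1)=\phi(1)+\tfrac14\phi(2)-\tfrac1{24}\phi^{(4)}(\xi).$$
Since $\phi\ge0$, in both cases
$$\langle\nabla F(\theta),\theta\rangle\ge F(\theta)-e(\|\theta\|),\qquad e(\rho)=M_s\rho^s/s!.\tag{5}$$

Put $\rho_j=\|T^j\theta\|$ and $F_j=F(T^j\theta)$. Expanding the square and using (4) and (5),
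$$\rho_{j+1}^2\le\rho_j^2-2\gamma\big(F_j-e(\rho_j)\big)+2\gamma(F_j-F_{j+1})=\rho_j^2-2\gamma\big(F_{j+1}-e(\rho_j)\big).$$
If $F_k\le e(\rho_0)$, we are done. Otherwise $F_j\ge F_k>e(\rho_0)$ for $j\le k$. Induction then gives $\rho_j\le\rho_0$ and $\rho_{j+1}^2\le\rho_j^2-2\gamma(F_k-e(\rho_0))$ for $j<k$. Summing over $j$ proves the claim. ∎

**Proof of Proposition 2.** Translate so that $\theta_0^*=0$. Let $-b_-<0<b_+$ be the nearest critical points on each side at which $F\ge\epsilon$. We take $b_\pm=\infty$ if there is no such point.

On $[0,b_+)$ we have $F'>0$ wherever $F\ge\epsilon$. Indeed, if $F(\theta)\ge\epsilon$ and $F'(\theta)\le0$, then the maximum of $F$ on $[0,\theta]$ is attained at a critical point with value at least $\epsilon$.

The map $T$ is nondecreasing and fixes $0$. A run from $[0,b_+)$ that stayed above level $\epsilon$ would therefore move left and converge to a critical point in $[0,b_+)$ with $F\ge\epsilon$. This is impossible. The same argument applies on the left, so all runs from $(-b_-,b_+)$ reach level $\epsilon$.

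It remains to show that $\rho=\max\{b_-,b_+\}\ge c\epsilon^{1/s}$. Assume $\rho<\infty$, and set
$$G(t)=F(\rho t),\qquad\omega(t)=(t+b_-/\rho)\,t\,(t-b_+/\rho).$$
Then $G'=\omega q$, where $q(t)$ is the third divided difference of $G'$ at the three roots of $\omega$ and $t$. The Hermite–Genocchi integral formula gives $|q^{(s-4)}|\le\sup|G^{(s)}|\le\rho^s$. Hence $q(t)=q_0+q_1t+O(\rho^s)$ on $[-3,3]$, where we take $q_1=0$ if $s=5$. After reflecting the line if necessary, $q_1\le0$.

We have $|\omega|\le2$ on $[0,1]$, $\omega\ge0$ on $[1,2]$, and $\omega\ge4$ on $[2,3]$. Thus $\int_0^3t\omega\ge\int_0^3\omega\ge2$, and
$$0\le G(3)\le(q_0+q_1)\int_0^3\omega+C\rho^s.$$
So $q_0+q_1\ge-C\rho^s$, which gives $q\ge-C\rho^s$ on $[0,1]$. Since $\omega\le0$ on $[0,b_+/\rho]$,
$$\epsilon\le F(b_+)=\int_0^{b_+/\rho}\omega q\le C\rho^s.\qquad∎$$

### A.2 Landscapes with a small attraction region

**Proof of Theorem 3.** Fix a smooth cutoff $\chi(\theta)=\chi_0(\|\theta\|^2)\in[0,1]$ that equals $1$ on $\Theta$ and $0$ for $\|\theta\|\ge2$. Its derivatives have operator norms bounded independently of $d$. Throughout, $a>0$ is a sufficiently small constant depending only on $(s,\lambda)$.

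**Case 1: $s=s_*$.** Let
$$\varphi(z)=\chi(2z)\|z\|^2+1-\chi(2z).\tag{6}$$
Then $\varphi(0)=0$, $\varphi(z)\ge\|z\|^2\wedge1$, and $\varphi=1$ for $\|z\|\ge1$. Take $F(\theta)=ah^s\varphi(\theta/h)$ with $ah^s=2\epsilon$. Property (i) holds for small $a$. Every point with $\|\theta\|\ge h$ is fixed by $T$ and has loss $2\epsilon$, which gives (ii) and (iii).

**Setup for the other cases.** We use a polynomial $P\ge0$ of degree $q=s_*$ with a zero in $\Theta$, and a large number $R$ determined by $\epsilon$. Define
$$F(\theta)=a\big[\chi(\theta)R^{-q}P(R\theta)+1-\chi(\theta)\big].$$
Each $P$ will be a polynomial in $x$ and $\|y\|^2$ with bounded coefficients, so (i) holds for small $a$. In particular $\gamma M_2\le1/2$. Thus $T$ is a diffeomorphism of $\mathbb R^d$, and $\|\nabla F(\theta)\|\le2\|\nabla F(T\theta)\|$.

In each case the degree-$q$ part of $P$ will be at least $c\|z\|^q/\log R$. By Euler's identity, $\langle\nabla F(\theta),\theta\rangle\ge F(\theta)$ for $1/2\le\|\theta\|\le1$ once $R$ is large. Also $\gamma\|\nabla F\|^2\le2F$ by (4), so $\|T\theta\|\le\|\theta\|$ on this shell. Since all steps have length at most $1/2$, we obtain $T(\Theta)\subseteq\Theta$.

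We now work in the variable $z=R\theta$, and still write $T$ for one step. Runs stay in $\{\|z\|\le R\}$ and satisfy
$$z^+=z-\eta\nabla P(z),\qquad\eta=a\gamma R^{2-q},\qquad\|z^+-z\|\le2\eta\|\nabla P(z^+)\|.\tag{7}$$

**Case 2: $d=1$, $s\ge7$.** Take $P=2z^6-9z^4+12z^2$ and $\epsilon=aR^{-6}$. Then $P'=12z(z^2-1)(z^2-2)$, so $P\ge0$ everywhere and $P\ge4$ for $|z|\ge1$. The map $T$ is increasing and fixes $\pm1$. Successful runs therefore start in $(-1,1)$, which gives (ii) and (iii).

**Case 3: $d\ge d_0$, $s\ge5$.** Write (2) as $P=A(x)+B(x)w+Kw^2$. Choose $K\ge1$ so that $B^2\le KA$ wherever $B\le0$. This is possible because $A$ vanishes only at $1$, $B(1)>0$, and $B^2/A\to1$ at infinity. Then
$$P\ge\tfrac12(A+Kw^2)\ge\tfrac18(x-1)^2+\tfrac12w^2.$$
The quartic part of $P$ is at least $(x^4+w^2)/2$. The partial derivatives are
$$P_x=4x^3-\tfrac72x-\tfrac12+(6-2x)w,\qquad P_w=B(x)+2Kw,$$
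and the iteration reads $x^+=x-\eta P_x$, $w^+=w(1-2\eta\kappa P_w)^2$. For $0\le w\le2$ and an absolute constant $X\ge3$, direct calculation gives:

- (a) $P_x>0$ if $-3/5\le x\le-1/2$;
- (b) $P_x\ge1$ if $x\ge-1/2$ and $w\ge1$;
- (c) $0<P_x\le4x^3$ and $P_w\le-x^2/2$ if $x\ge X$.

Let $C_1=8\max|P_w|$ over $[-1,2X+1]\times[0,2]$. Fix $\kappa\in(0,1)$ with $1.1\,e^{C_1\kappa(2X+1)}\le3/2$, and put $d_0=1+\lceil32/\kappa\rceil$. Choose $R$ by $\epsilon=aR^{-4}/16$.

A successful run reaches a point with $P<1/8$, and hence with $0<x<2$ and $w<1/2$. Index the run *backwards* from this point, so that $z_j=Tz_{j+1}$. We show by induction that $x_j\ge-1/2$ and $w_j\le3/2$.

*Until $x_j$ first exceeds $2X$.* Here $z_j$ is bounded. By (7), for large $R$, one backward step changes $x$ and $w$ by at most $0.1$. If $x_{j+1}<-1/2$, then (a) gives $x_j<x_{j+1}$, a contradiction. If $w_{j+1}\ge1$, then (b) gives
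$$\log(w_{j+1}/w_j)\le C_1\kappa\eta\le C_1\kappa(x_{j+1}-x_j).$$
Any stretch of consecutive indices with $w\ge1$ begins with $w\le1.1$, and $x$ increases by at most $2X+1$ during it. The choice of $\kappa$ thus keeps $w\le3/2$.

*After $x_j$ exceeds $2X$.* Now $\|z_j\|\le Cx_j$. Since $\eta R^2\le a$, (7) gives $|x_{j+1}-x_j|\le Cax_j$, and also $|\eta P_w(z_{j+1})|\le Ca$. For small $a$ it follows that $X\le x_{j+1}\le2x_j$ and $w_{j+1}\le2$. Then (c) yields
$$0<\log(x_{j+1}/x_j)\le8\eta x_{j+1}^2,\qquad w_{j+1}\le w_j\exp(-\kappa\eta x_{j+1}^2).$$
So $x_j$ keeps increasing, while $w_j$ and $w_jx_j^{\kappa/8}$ do not increase. This completes the induction.

Every successful start therefore lies in the horn
$$\big\{x\ge-1/2,\ \|y\|\le C(2+x)^{-\kappa/16}\big\}.$$
Let $v_d$ be the volume of $\Theta$. For $d\ge d_0$, the horn has volume at most
$$C^{d-1}v_{d-1}\int_{-1/2}^\infty(2+x)^{-2}\,dx.$$
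As $v_{d-1}\le dv_d$, we get $\pi_0(\mathbb B_\epsilon^*)\le(C/R)^d$, which is (ii). The horn misses $\{x<-1/2\}$, which gives (iii).

**Case 4: $2\le d<d_0$, $s\ge5$.** Take (3) with $\sigma=1/\log R$. Its quartic part is at least $\sigma(x^4-x^2w+w^2)\ge c\sigma\|z\|^4$. Moreover,
$$\Delta u=0,\qquad m\|z\|^2\le\|\nabla u\|^2\le4\|z\|^2,\qquad m=4/(d-1)^2.$$
The constants in Steps 1–4 depend only on $d<d_0$, so they can be taken absolute. They are fixed first. Then $a$ is taken small, and finally $R$ large.

*Step 1: successful runs do not arrive along the valley.* Let $H=x^2w^{d-1}$. Using $\|\nabla w\|^2=4w/(d-1)$, we find
$$\langle\nabla H,\nabla u\rangle=0,\qquad\langle\nabla H,\nabla g\rangle=2xw^{d-1}(g_x+2xg_w).$$
On the sheet $\{x>0,\ u=0\}$, the function $H$ takes the value $H_1=9\cdot8^{d-1}$ only where $(x,w)=(3,8)$. There $g_x+2xg_w=-6$. By compactness, there is $b\in(0,1/4)$ such that
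$$\langle\nabla H,\nabla g\rangle\le-b\quad\text{on }\{x>0,\ |u|\le b,\ |H-H_1|\le b\}.\tag{8}$$

The set $D=\{x>0,\ |u|\le b,\ H\le H_1\}$ is a compact neighborhood of $(1,0)$. This point is the only zero of the coercive polynomial $u^2+g$. Hence $P\ge p_0\sigma$ outside $D$, for some constant $p_0>0$. Choose $R$ by
$$2\epsilon=ap_0R^{-4}/\log R.\tag{9}$$
Then every successful run visits $D$.

Suppose $z\notin D$ and $z^+\in D$. By (7), $\|z-z^+\|\le C\eta$, so $x>0$. If $|u(z)|\le b$, then $H_1<H(z)\le H_1+C\eta$. Since $\eta/\sigma\to0$ as $R\to\infty$, (8) gives
$$H(z^+)\ge H(z)+b\sigma\eta-C\eta^2>H_1,$$
a contradiction. Thus $P(z)>b^2$. By (4), $P>b^2$ at every iterate before the first visit to $D$.

Fix $R_0\ge2$ with $D\subseteq\{\|z\|\le R_0/2\}$. Consider a successful run $z_0,z_1,\dots$, now indexed forwards, with $\|z_0\|>R_0$. Let $k$ be the first index with $\|z_k\|\le R_0$. By (7) and the previous paragraph, for large $R$,
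$$z_k\in E:=\{R_0-C\eta\le\|z\|\le R_0\},\qquad|u(z_k)|\ge b/2.\tag{10}$$

*Step 2: successful runs avoid a cone.* For $R_0\le\|z\|\le R$, put $t=\eta\|z\|^2\le a$. Since $u$ is quadratic and $\|\nabla g\|\le C\|z\|^3$,
$$\|z^+-z\|\le Ct\big(|u(z)|/\|z\|^2+\sigma\big)\|z\|,$$
$$u(z^+)=u(z)\big(1-2\eta\|\nabla u\|^2\big)+O\big((\sigma+t)t\|z\|^2\big).\tag{11}$$
If $|u(z)|<\nu\|z\|^2$ with $\nu\le1$, these estimates give
$$|u(z^+)|-\nu\|z^+\|^2\le t\|z\|^2\big(-2m\nu+C\nu^2+C(\sigma+a)\big).$$
Fix $\nu>0$ with $C\nu\le m$ and $\nu\le b/(2R_0^2)$. The right side is then negative for small $a$ and $\sigma$. So the inequality $|u|<\nu\|z\|^2$, once true, would persist until time $k$, contradicting (10). We conclude that
$$|u(z_j)|\ge\nu\|z_j\|^2\qquad(0\le j\le k).\tag{12}$$
In particular, no successful start lies within distance $cR$ of a point of norm $R/2$ on the cone $x^2=w$. This proves (iii).

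*Step 3: the Jacobian.* Put $t_j=\eta\|z_j\|^2$. For $j<k$, (11) and (12) give
$$\log\frac{|u(z_{j+1})|}{|u(z_j)|}=-2\eta\|\nabla u(z_j)\|^2+O\big((\sigma+t_j)t_j\big)\le-mt_j.\tag{13}$$
Together with (12), this implies $|u(z_j)|-|u(z_{j+1})|\ge ct_j^2/\eta$. Summing both inequalities, and using $b/2\le|u(z_k)|\le|u(z_0)|\le CR^2$, we obtain
$$\sum_{j<k}t_j\le C\log R,\qquad\sum_{j<k}t_j^2\le C.\tag{14}$$

Since $u$ is harmonic, $\Delta P=2\|\nabla u\|^2+\sigma\Delta g$. Therefore
$$\log\det DT(z_j)=-\eta\Delta P(z_j)+O(t_j^2)=-2\eta\|\nabla u(z_j)\|^2+O\big((\sigma+t_j)t_j\big).$$
The main term is the same as in (13). By (14) and $\sigma=1/\log R$, the error terms have a bounded sum. Hence
$$\det DT^k(z_0)\ge c\,\frac{|u(z_k)|}{|u(z_0)|}\ge\frac{c}{\|z_0\|^2}.$$

*Step 4: the volume.* For $k\ge1$, let $S_k$ be the set of successful starts that first enter $\{\|z\|\le R_0\}$ at time $k$. Then $T^kS_k\subseteq E$. A change of variables gives
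$$\sum_{k\ge1}{\rm vol}(S_k)\le\frac C\eta\int_E\ \sum_{k\ge1}1_{T^kS_k}(\zeta)\,\eta\|T^{-k}\zeta\|^2\,d\zeta.$$
If $\zeta\in T^kS_k$, then $T^{-k}\zeta,\dots,T^{-1}\zeta$ are the first $k$ points of one successful run. By (14), the integrand is thus at most $C\log R$. Since ${\rm vol}(E)\le C\eta$, the successful starts have total volume at most $C\log R$.

Finally, $\pi_0(\mathbb B_\epsilon^*)\le CR^{-d}\log R$ and (9) give
$$\pi_0(\mathbb B_\epsilon^*)^{1/d}\le C\epsilon^{1/4}\log^{1/4+1/d}(1/\epsilon)\le C\Lambda\epsilon^{1/4},$$
with $C$ now depending on $(s,\lambda)$. This proves (ii). ∎

### A.3 Performance analysis of random start and the sampling approach

**Proof of Lemma 4.** For the upper bound, let $h=\epsilon^{1/s}$ and probe the points of an $h$-net of $\Theta$ of size at most $(3/h)^d$. On each ball of radius $h$, the Taylor polynomial of degree $s-1$ approximates $F$ within $h^s/s!\le\epsilon/2$. Minimize each polynomial over the part of its ball in $\Theta$, and take the point with the lowest model value. Its loss is at most $\epsilon$.

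For the lower bound, let $ah^s=2\epsilon$ with $a$ small. Choose $J\ge(4h)^{-d}$ points $\theta_i\in\frac12\Theta$ at mutual distance at least $2h$. Let $F=ah^s\varphi((\theta-\theta_i)/h)$, with $\varphi$ as in (6) and $i$ uniformly random. A probe outside the open ball of radius $h$ about $\theta_i$ receives the same answer as for the constant function $2\epsilon$. Moreover, $\mathbb B_\epsilon^*$ lies inside that ball. A strategy with $L$ probes therefore succeeds with probability at most $(L+1)/J$. ∎

**Proof of Theorem 6.** *Upper bound.* By Theorem 1 and Proposition 2, $\mathbb B_\epsilon^*$ contains at least half of the ball of radius $cr_\beta$ about $\theta_0^*$, with $c\le1$. On that ball, $\beta F\le\beta r_\beta^2/2\le d/2$. On $\Theta\setminus\mathbb B_\epsilon^*$ we have $F>\epsilon$. Hence
$$N(F,\epsilon,\beta)\le\frac{e^{-\beta\epsilon}}{\frac12e^{-d/2}(cr_\beta)^d}.$$

*Lower bound.* Let $F\ge0$ be smooth, vanish at a point of $\frac12\Theta$, and satisfy Theorem 3(i). Suppose that $\Theta\setminus\mathbb B_{2\epsilon}^*(F)$ contains a closed ball with center $\bar\theta$ and with the absolute radius $r_0$ of Theorem 3. We claim that, if $\lambda$ and $\epsilon$ are small in terms of $s$,
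$$N_{s,d}(\epsilon,\beta)\ge\frac{(r_0/2)^d\,e^{-\beta\epsilon}}{\int_{\mathbb B_{2\epsilon}^*(F)}e^{-\beta F}\,d\pi_0}.\tag{15}$$

To see this, take $\epsilon'\in(\epsilon,2\epsilon]$ and insert a plateau:
$$\tilde F=(1-\psi)F+\epsilon'\psi,\qquad\psi(\theta)=\chi\big(2(\theta-\bar\theta)/r_0\big).$$
For small $\lambda$ and $\epsilon$, we have $M_j(\tilde F)\le1/2$ for $j\le s$. So $\tilde F$ satisfies Assumption 1, with minimum $0$, and its gradient step $\tilde T$ is a bijection.

Let $\mathcal A=\{\theta\in\mathbb R^d:\lim_kF(T^k\theta)\le2\epsilon\}$. This set misses the support of $\psi$, so $\tilde T(\mathcal A)=T(\mathcal A)=\mathcal A$. By injectivity, $\tilde T$ preserves the complement of $\mathcal A$, on which $\tilde F\ge\epsilon'$. Therefore $\mathbb B_\epsilon^*(\tilde F)\subseteq\mathbb B_{2\epsilon}^*(F)$, and $\tilde F=F$ on the latter set. The ball of radius $r_0/2$ about $\bar\theta$ consists of failing starts with $\tilde F=\epsilon'$. Letting $\epsilon'\downarrow\epsilon$ proves (15).

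We apply (15) twice. For the loss of Theorem 3 at accuracy $2\epsilon$, the denominator is at most $(C\Lambda\epsilon^{1/s_*})^d$.

For $\beta>0$, take also $F(\theta)=a\varphi(2\theta)$. It equals $a>2\epsilon$ for $\|\theta\|\ge1/2$, so the required ball exists. Since $F\ge a\|\theta\|^2$ on $\Theta$, the denominator is at most
$$\frac1{v_d}\int_{\mathbb R^d}e^{-a\beta\|\theta\|^2}d\theta=\frac{\Gamma(1+d/2)}{(a\beta)^{d/2}}\le\Big(\frac d{a\beta}\Big)^{d/2}.$$
The larger of the two resulting lower bounds is at least $e^{-\beta\epsilon}(c/(\Lambda r_\beta))^d$. ∎

**Proof of Theorem 5.** The displayed bounds are Theorem 6 at $\beta=0$. If $s=s_*$, then $\Lambda=1$, and Lemma 4 gives the comparison with $N^{\rm opt}_{s,d}$. If $s>s_*$, then Lemma 4 shows that the ratio is at least $(c\Lambda^{-1}\epsilon^{1/s-1/s_*})^d$, which grows polynomially in $1/\epsilon$. ∎
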